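\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A short proof of the generalization bounds for deep learning from $\psi$-weakly dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
A theorem of Kengne and Wade states that empirical risk minimization over a class of deep neural networks has learning rate $n^{-1/\alpha}$, for every $\alpha>2$, when the data are $\psi$-weakly dependent with coefficients $\mathcal{O}(j^{-\gamma})$, $\gamma>3$.
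We give a short and self-contained proof, which needs no exponential inequality.
Starting from a variance bound, it alternates two steps: a union bound enlarges the family of predictors, and doubling the threshold restores the probability that was lost.
The resulting rate is $(\log n)^2/\sqrt{n}$.
Their second generalization bound, for faster decaying coefficients, follows from the same estimate.

\medskip

{\em Keywords:} Deep neural networks, $\psi$-weak dependence, empirical risk minimization, generalization bound, Hoffmann-J{\o}rgensen inequality.

\section{Introduction}
Deep neural networks (DNNs) are often trained on time series, so it is natural to ask how well they generalize from dependent data.
The $\psi$-weak dependence of Doukhan and Louhichi \cite{DL} is a convenient framework for this question. It only constrains covariances of Lipschitz functions, and it covers many processes that are not mixing, see \cite{DDLLLP}.
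Learning under this condition was studied by Diop and Kengne \cite{DK} for H\"older classes, and by Kengne and Wade \cite{KW} for DNNs.

\medskip

Let $Z_1,\ldots,Z_n$ be observations of a stationary process $\{Z_t=(X_t,Y_t),\,t\in\Z\}$ in $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}\subset\R^d\times\R$.
Fix a class $\HH$ of DNNs (see (\ref{class})) and a loss $\ell:\R\times\mathcal{Y}\to[0,\infty)$, and write $\ell(h,z)=\ell(h(x),y)$ for $z=(x,y)$.
The risk and the empirical risk of $h\in\HH$ are
\[ R(h)=\E[\ell(h,Z_0)],\qquad \widehat R_n(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i). \]
The target network and the output of the empirical risk minimization (ERM) algorithm, both assumed to exist, are
\[ h_{\HH}\in\argmin_{h\in\HH}R(h),\qquad \widehat h_n\in\argmin_{h\in\HH}\widehat R_n(h). \]
The main result of \cite{KW}, Theorem 4.3 there, bounds $R(\widehat h_n)-\widehat R_n(\widehat h_n)$ and $R(\widehat h_n)-R(h_\HH)$ at the rate $n^{-1/\alpha}$, $\alpha>2$, under polynomial decay of the dependence coefficients.
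Their Theorem 4.2 assumes a faster decay, and gives a slower rate with a much smaller probability of failure.

\medskip

The difficulty is uniformity in $h$. A fine net of $\HH$ has $n^D$ elements, where $D$ may be much larger than the decay exponent, so a polynomial tail bound for each element does not survive a union bound.
For this reason \cite{KW} imports two uniform exponential inequalities from \cite{DK}.
The first rests on the Bernstein-type inequality that Doukhan and Neumann \cite{DN} proved by the method of cumulants.
The second is used for the main theorem, together with a moment inequality of Hwang and Shin \cite{HS} and an entropy bound of Ohn and Kim \cite{OK}; it does not hold in the form quoted in \cite{KW}, see Subsection \ref{sub_threshold}.
Other results either assume a decay faster than any power, as in the later works \cite{KW2} and \cite{DKMW}, or tie a polynomial mixing rate to the size of the class, as in \cite{AP}.

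\medskip

This note takes the union bound in several small steps instead of one. It makes the following contributions.
\begin{itemize}
\item[(i)] \textbf{An elementary uniform deviation bound}. Doubling the threshold squares the tail probability of a maximal partial sum, up to an error that does not depend on the number of functions. Thus a probability $1/(2m)$ becomes $1/(2m^2)$, and a union bound over $m$ families brings it back to $1/(2m)$. If $m$ is a small power of $n$, a bounded number of rounds covers the whole net.
\item[(ii)] \textbf{One proof for both theorems}. Each generalization bound of \cite{KW} follows by choosing three integers in this deviation bound. None of the results cited above is used. In the main theorem we obtain the rate $(\log n)^2/\sqrt n$.
\end{itemize}

The ingredients are classical. For independent summands, the squaring inequality is due to Kahane and Hoffmann-J{\o}rgensen \cite{HJ}; see Peligrad \cite{Pe} for a $\varphi$-mixing analogue.
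The closest argument to our Lemma \ref{lem_square} that we know is B\"ucher's Ottaviani-type inequality under strong mixing \cite[Lemma 3]{Bu}, which also locates a first passage time within a block and then skips a block. We replace its indicators by Lipschitz cutoffs.
The starting estimate is the dyadic argument of Rademacher and Menshov, and recursions of the form $p\mapsto m(p^2+\delta)$ are familiar from renormalization in percolation.
What appears to be new is the use of this recursion as an induction on the size of the function class.

\medskip

Section 2 recalls the class of DNNs and Section 3 lists the assumptions. The results are stated in Section 4.
Section 5 gives examples that clarify the hypotheses; it is not needed for the proofs, which are in Section 6.

\section{Deep Neural Networks}
Let $\sigma:\R\to\R$ be an activation function, applied to vectors coordinate by coordinate.
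A DNN with architecture $(d_1,\ldots,d_l)$ is a function
\[ h=A_{l+1}\circ\sigma\circ A_l\circ\cdots\circ\sigma\circ A_1, \]
where $A_j:\R^{d_{j-1}}\to\R^{d_j}$ is affine, $d_0=d$ and $d_{l+1}=1$.
Its depth is $l$, its width is $\max_{1\le j\le l}d_j$, and $\theta(h)$ is the vector of all the coefficients of $A_1,\ldots,A_{l+1}$.
As in \cite{KW}, we fix constants $L,N,B,F,S$ and work with the class $\HH=\HH_\sigma(L,N,B,F,S)$ given by
\begin{equation}\label{class}
\HH=\big\{h:\ \mathrm{depth}(h)\le L,\ \mathrm{width}(h)\le N,\ \|\theta(h)\|_\infty\le B,\ \|h\|_\infty\le F,\ \|\theta(h)\|_0\le S\big\},
\end{equation}
where $\|\cdot\|_0$ counts the nonzero coordinates.

\section{Notations and assumptions}
We write $(x)_+=\max(x,0)$ and $\lip(g)$ for the Lipschitz constant of $g$.
As usual, the distance on $\mathcal{Z}^u$ is the sum of the $u$ coordinate distances.
The covering number $\mathcal{N}(\HH,\varepsilon)$ is the least size of a subset of $\HH$ that is $\varepsilon$-dense in $\HH$ for the supremum norm on $\mathcal{X}$.

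\begin{Def}[see \cite{DL,DDLLLP}]
Let $\epsilon(r)$ decrease to zero. The process $(Z_t)$ is $\psi$-weakly dependent with coefficients $\epsilon(r)$ if
\begin{equation}\label{wd}
\big|\cov\big(g_1(Z_{s_1},\ldots,Z_{s_u}),\,g_2(Z_{t_1},\ldots,Z_{t_v})\big)\big|\le\psi\big(\lip(g_1),\lip(g_2),u,v\big)\,\epsilon(r)
\end{equation}
whenever $s_1\le\cdots\le s_u\le s_u+r\le t_1\le\cdots\le t_v$, and $\|g_i\|_\infty\le1$, $\lip(g_i)\le1$ for $i=1,2$.
\end{Def}

The definition in \cite{KW} allows more test functions, and so implies this one.
The four choices of $\psi(a,b,u,v)$ considered there are $vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$, known as $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence. In each case,
\begin{equation}\label{psi}
\psi(a,b,u,v)\le ua+vb+uvab.
\end{equation}
We use the following assumptions.
\begin{itemize}
\item[\textbf{(A0)}] $(Z_t)$ is stationary and $\psi$-weakly dependent, (\ref{psi}) holds, and $\sum_j\epsilon(j)<\infty$.
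\item[\textbf{(A1)}] The activation function $\sigma$ is Lipschitz.
\item[\textbf{(A2)}] The loss $\ell$ is $\mathcal{K}_\ell$-Lipschitz, and $M=\sup_{h\in\HH}\sup_{z\in\mathcal{Z}}\ell(h,z)\in(0,\infty)$.
\item[\textbf{(A3)}] For some $L_1,L_2,\mu\ge0$ and every integer $k\ge0$, $\ \sum_{j\ge0}(j+1)^k\epsilon(j)\le L_1L_2^k(k!)^\mu$.
\item[\textbf{(A4)}] Either $\mathcal{N}(\HH,1/n)$ grows at most polynomially in $n$, or $\E\|X_0\|^s<\infty$ for some $s\in(0,1]$.
\end{itemize}
Assumptions \textbf{(A0)}--\textbf{(A3)} come from \cite{KW}, and \textbf{(A3)} is used only in Theorem \ref{thm1}.
The first alternative of \textbf{(A4)} is implicit in \cite{KW}: both proofs there use a polynomial covering bound taken from \cite{OK}, where the inputs lie in $[0,1]^d$.
The second alternative covers bounded inputs, and also unbounded ones with any positive moment.
Without a condition of this kind the main theorem fails, even for independent data (Subsection \ref{sub_input}).

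\section{Consistency of the ERM algorithm and generalization bounds}
\subsection{Consistency of the ERM algorithm}
Set $\Delta_n=\sup_{h\in\HH}|R(h)-\widehat R_n(h)|$. Since $\widehat R_n(\widehat h_n)\le\widehat R_n(h_\HH)$,
\begin{equation}\label{erm}
R(\widehat h_n)-\widehat R_n(\widehat h_n)\le\Delta_n\quad\text{and}\quad R(\widehat h_n)-R(h_\HH)\le2\Delta_n.
\end{equation}
Consistency and both generalization bounds therefore reduce to an estimate of $\Delta_n$.

\begin{prop}\label{prop}
Assume \textbf{(A0)}--\textbf{(A2)} and \textbf{(A4)}. There are constants $C,D>0$ such that, for all integers $n,m\ge2$ and $k,r\ge1$ with
\begin{equation}\label{cond}
m^k\ge n^D\quad\text{and}\quad 24\,m^2(n/r)^3\epsilon(r)\le1,
\end{equation}
we have
\begin{equation}\label{dev}
P\Big\{\Delta_n>C\,2^k\log m\,\Big(\frac rn+\frac{\log n}{\sqrt n}\Big)\Big\}\le\frac1m.
\end{equation}
\end{prop}

\subsection{Generalization bounds}
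The next two theorems carry the same numbers as their counterparts in \cite{KW}. The second is the main one.

\begin{thm}\label{thm1}
Assume \textbf{(A0)}--\textbf{(A4)}. Let $\alpha>2$, $c_1>0$ and $c_2\in\R$. There are $n_0$ and a deterministic sequence $\varepsilon_1(n)$ such that, for all $\eta\in(0,1)$ and
\begin{equation}\label{n1}
n\ge\max\Big\{n_0,\ \big(c_1(c_2-\log\eta)_+\big)^{\frac{\alpha(\mu+2)}{\alpha-2}}\Big\},
\end{equation}
we have $\varepsilon_1(n)<2M\,n^{-\frac1{\alpha(\mu+2)}}$ and, with probability at least $1-\eta$, both
\[ \text{\rm(i)}\ \ R(\widehat h_n)-\widehat R_n(\widehat h_n)\le\varepsilon_1(n),\qquad\text{\rm(ii)}\ \ R(\widehat h_n)-R(h_\HH)\le\varepsilon_1(n). \]
\end{thm}

\begin{thm}\label{thm2}
Assume \textbf{(A0)}--\textbf{(A2)} and \textbf{(A4)}, with $\epsilon(j)=\mathcal{O}(j^{-\gamma})$ for some $\gamma>3$. Let $\alpha>2$. There are constants $C'$ and $n_0$ such that, for all $\eta\in(0,1)$ and $n\ge\max\{n_0,\eta^{-5/(\gamma-3)}\}$, we have
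\[ \varepsilon_2(n):=C'\,\frac{(\log n)^2}{\sqrt n}<\frac{2M}{n^{1/\alpha}} \]
and, with probability at least $1-\eta$, both
\[ \text{\rm(i)}\ \ R(\widehat h_n)-\widehat R_n(\widehat h_n)\le\varepsilon_2(n),\qquad\text{\rm(ii)}\ \ R(\widehat h_n)-R(h_\HH)\le\varepsilon_2(n). \]
In particular, the ERM algorithm is consistent.
\end{thm}

\begin{rmrk}
The statements in \cite{KW} specify $\varepsilon_1$ and $\varepsilon_2$ only through the two upper bounds above. In part (ii) they add a nonnegative term and claim probability $1-2\eta$, which is weaker. The conditions on $n$ compare as follows.

Theorem 4.3 of \cite{KW} is stated for fixed $\eta$ and ``for $n$ large enough'', under a further explicit lower bound on $n$. It thus follows from Theorem \ref{thm2}. The unspecified threshold has to grow polynomially in $1/\eta$, as ours does. Our $C'$ is exponential in $D$, but the rate depends neither on $\HH$ nor on $d$.

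In Theorem 4.2 of \cite{KW}, the condition on $n$ is (\ref{n1}) with particular values of $c_1,c_2$ and $n_0$. We allow any $c_1,c_2$, and our $n_0$ is likewise independent of $\eta$. We do not recover their formula for $n_0$: it omits the Lipschitz constant of $z\mapsto\ell(h,z)$, and the statement is false with that value. Both claims about the thresholds are proved in Subsection \ref{sub_threshold}.
\end{rmrk}

\section{Applications and examples}
\subsection{The condition on the inputs}\label{sub_input}
The binary time series and the affine causal models of \cite[Sections 5 and 6]{KW} have a finite first moment. Hence \textbf{(A4)} holds in all the applications made there, including those with unbounded covariates.

To see that \textbf{(A4)} cannot be deleted, take independent observations with $X_t=2\pi3^{J_t}$, where $P(J_t=j)$ is proportional to $j^{-4/3}$ for $j\ge1$, and let $Y_t$ be a fair sign independent of $X_t$.
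Let $\ell(u,y)=\min\{2,(1-uy)_+\}$ and $\HH=\HH_{\cos}(1,1,1,1,2)$. Then $R=1$ on $\HH$, and $\HH$ contains $x\mapsto\cos(wx)$ for $w\in[0,1]$. With $y_j=\sum_{i\le n:\,J_i=j}Y_i$,
\[ n\big(R(\widehat h_n)-\widehat R_n(\widehat h_n)\big)\ge\max_{0\le w\le1}\sum_jy_j\cos(2\pi3^jw)\ge\frac12\sum_j|y_j|, \]
as one sees by integrating against the Riesz product $\prod_{j:\,y_j\ne0}\big(1+\mathrm{sign}(y_j)\cos(2\pi3^jw)\big)$.
The last sum is at least the number of values taken exactly once by $J_1,\ldots,J_n$. This number has mean of order $n^{3/4}$, and variance $\mathcal{O}(n)$ by the Efron--Stein inequality. So Theorem \ref{thm2}(i) fails for $2<\alpha<4$, with probability tending to one.

\subsection{The conditions on the sample size}\label{sub_threshold}
Let $a>0$ and let $(T_i)_{i\in\Z}$ be i.i.d.\ nonnegative integers with finite mean. Put $X_t=0$. Put $Y_t=0$ if $T_i>t-i$ for some $i\le t$, and $Y_t=a$ otherwise. This process is stationary and ergodic.
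Ignoring the indices $i\le0$ makes $(Y_t)_{t\ge r}$ independent of $(T_i)_{i\le0}$, and changes it with probability at most $\sum_{j\ge r}P(T_0>j)$.
The test functions in (\ref{wd}) have oscillations at most $ua\lip(g_1)$ and $va\lip(g_2)$, so the process is $\kappa$-weakly dependent with
\[ \epsilon(r)=a^2\sum_{j\ge r}P(T_0>j). \]
Take $\ell(u,y)=\min\{1,|u-y/a|\}$, so that $M=1$. On the event $E_n=\{Y_1=\cdots=Y_n=0\}$ we have $\widehat h_n(0)=0$, and hence
\[ R(\widehat h_n)-\widehat R_n(\widehat h_n)=\rho:=P(Y_0=a)=\prod_{j\ge0}P(T_0\le j). \]

\begin{itemize}
\item \emph{Polynomial decay.} Let $a=1$ and $P(T_0>j)=(j+2)^{-\gamma-1}$. Then $\epsilon(r)=\mathcal{O}(r^{-\gamma})$, $\rho>0$, and $P(E_n)\ge P(T_1\ge n)=(n+1)^{-\gamma-1}$.
So the threshold on $n$ in Theorem \ref{thm2} must grow at least like a power of $1/\eta$.
The example also contradicts \cite[Proposition 4.1(2)]{KW}, which would make a deviation larger than $\rho/2$ exponentially unlikely in $n$.

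\item \emph{Fast decay.} For an integer $q\ge2$, let $P(T_0=q)=1/q=1-P(T_0=0)$ and $a^2=e^{-q}/q$. Then $\sum_j(j+1)^k\epsilon(j)\le e^{-q}q^k\le k!$, so \textbf{(A3)} holds with $L_1=L_2=\mu=1$, and the threshold in \cite[Theorem 4.2]{KW} does not depend on $q$.
But $\rho=(1-1/q)^q\ge1/4$ and, for any fixed $n$, $P(E_n)\ge1-(1-1/q)^{q-n+1}>1/2$ when $q$ is large. For $\eta=1/2$, no threshold independent of $q$ is therefore valid.
\end{itemize}

\section{Proofs of the main results}
\subsection{Proof of Proposition \ref{prop}}
Let $\mathcal{L}$ be the set of $1$-Lipschitz functions $f:\mathcal{Z}\to[-1,1]$ with $\E f(Z_0)=0$. For a finite nonempty family $\FF\subset\mathcal{L}$ and integers $a\le b$, set
\[ W(a,b)=W_\FF(a,b)=\max_{f\in\FF}\ \max_{a\le i\le j\le b}\Big|\sum_{i<t\le j}f(Z_t)\Big|. \]
Whatever the size of $\FF$, this is a $1$-Lipschitz function of $(Z_t)_{a<t\le b}$. It increases with the interval, and
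\begin{equation}\label{sub}
W(a,b)\le b-a,\qquad W(a,c)\le W(a,b)+W(b,c)\quad(a\le b\le c).
\end{equation}
Fix $n,m,k,r$ as in the proposition and put $\delta=6(n/r)^3\epsilon(r)$, so that $\delta\le1/(2m)^2$.

\begin{lem}\label{lem_square}
For every $x\ge0$, $\ P\{W(0,n)>2x+4r\}\le P\{W(0,n)>x\}^2+\delta$.
\end{lem}

\begin{proof}
We may assume $n>4r$, since otherwise the left side is zero. Let $\phi(w)=\min\{1,(w-x)_+/r\}$ and $J=\lfloor n/r\rfloor-1$. For $0\le j\le J$, put
\[ U_j=\phi\big(W(0,jr)\big),\qquad V_j=\phi\big(W((j+1)r,n)\big). \]
Then $0=U_0\le\cdots\le U_J$, and every $U_j$ and $V_j$ has mean at most $p:=P\{W(0,n)>x\}$.

Suppose that $W(0,n)>2x+4r$. As $n-Jr<2r$, (\ref{sub}) shows that there is a first $\tau\in\{1,\ldots,J\}$ with $W(0,\tau r)\ge x+r$.
By minimality and (\ref{sub}), $W(0,(\tau+1)r)<x+3r$, and so $W((\tau+1)r,n)>x+r$. Hence $U_\tau=1$ and $V_1=\cdots=V_\tau=1$. This proves
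\[ \ind_{\{W(0,n)>2x+4r\}}\le\sum_{j=1}^J(U_j-U_{j-1})V_j. \]
The variables $(U_j-U_{j-1})/2$ and $V_j$ are bounded by $1$. They are $(1/r)$-Lipschitz functions of two blocks of at most $n$ observations, at distance at least $r$. By (\ref{wd}) and (\ref{psi}), their covariance is at most $3(n/r)^2\epsilon(r)$. The mean of the last sum is therefore at most
\[ p\sum_{j=1}^J\E(U_j-U_{j-1})+6J(n/r)^2\epsilon(r)\le p^2+\delta.\qedhere \]
\end{proof}

Let $p(Q,t)$ be the supremum of $P\{W_\FF(0,n)+4r>t\}$ over all $\FF\subset\mathcal{L}$ with at most $Q$ elements. Lemma \ref{lem_square} with $x=t-4r$, and the union bound, give respectively
\begin{equation}\label{rules}
p(Q,2t)\le p(Q,t)^2+\delta\qquad\text{and}\qquad p(mQ,t)\le m\,p(Q,t).
\end{equation}
(For $t<4r$ the first inequality holds because $p(Q,t)=1$.)

\medskip

\noindent\textbf{Step 1: one function.}
Let $\FF=\{f\}$, and write $\Sigma_I=\sum_{t\in I}f(Z_t)$ for an interval $I$ of integers.
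Since $|\cov(f(Z_0),f(Z_j))|\le3\epsilon(j)$, we have $\E\Sigma_I^2\le c_0|I|$ with $c_0=1+6\sum_{j\ge1}\epsilon(j)$.
The dyadic intervals $(i2^j,(i+1)2^j]\subset(0,n]$ have $l_n=1+\lfloor\log_2n\rfloor$ possible lengths, and every subinterval of $(0,n]$ is a disjoint union of at most $2l_n$ of them. By the Cauchy--Schwarz inequality,
\[ \E W(0,n)^2\le2l_n\sum_{I\text{ dyadic}}\E\Sigma_I^2\le2c_0\,n\,l_n^2. \]
Markov's inequality gives $p(1,t_0)\le1/4$ for $t_0=4r+l_n\sqrt{8c_0n}$.

Now let $u_j=\frac12\max\{2^{-2^j},1/m\}$. Then $u_0=1/4$ and $u_j^2+\delta\le2u_j^2\le u_{j+1}$, so (\ref{rules}) yields $p(1,2^jt_0)\le u_j$ for all $j\ge0$. Choosing $j$ with $\log_2m\le2^j<2\log_2m$, we obtain
\[ p(1,t_1)\le\frac1{2m},\qquad\text{where } t_1=2t_0\log_2m. \]

\noindent\textbf{Step 2: $m^k$ functions.}
If $p(Q,t)\le1/(2m)$, then by (\ref{rules}),
\[ p(mQ,2t)\le m\Big(\frac1{4m^2}+\delta\Big)\le\frac1{2m}. \]
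Applying this $k$ times gives
\begin{equation}\label{finite}
p(m^k,2^kt_1)\le\frac1{2m}.
\end{equation}

\noindent\textbf{Step 3: the class of DNNs.}
The class $\HH$ involves finitely many architectures. For parameters in $[-B,B]$, the Lipschitz constant of each layer and its value at $0$ are uniformly bounded.
So the output of each layer is uniformly Lipschitz in the input $x$, and is $\mathcal{O}(1+\|x\|)$. Changing the parameters one layer at a time, we find a constant $c$ such that
\[ \lip(h)\le c,\qquad |h(x)-h'(x)|\le c\,(1+\|x\|)\,\|\theta(h)-\theta(h')\|_\infty \]
for all $h,h'\in\HH$ with the same architecture.

Under the first alternative of \textbf{(A4)}, let $\HH_n$ be a smallest $(1/n)$-dense subset of $\HH$, and let $e_n=\min\{M,\mathcal{K}_\ell/n\}$.
Under the second, cut the parameter cube of each architecture by a grid of mesh $n^{-1/s}$, and form $\HH_n$ by choosing one member of $\HH$ from each cell that contains one. In this case let
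\[ e_n(x,y)=\min\big\{M,\ c\,\mathcal{K}_\ell\,n^{-1/s}(1+\|x\|)\big\}, \]
and note that $\E e_n(Z_0)=\mathcal{O}(1/n)$ because $\min\{M,u\}\le M^{1-s}u^s$.

In both cases, every $h\in\HH$ has some $h'\in\HH_n$ with $|\ell(h,\cdot)-\ell(h',\cdot)|\le e_n$. Moreover, there are constants $D$ and $K\ge M$, independent of $n\ge2$, such that $|\HH_n|+1\le n^D$, $\E e_n(Z_0)\le K/n$, and $e_n$ and all the $\ell(h,\cdot)$ are $K$-Lipschitz.

Let $\FF$ consist of the functions $(g-\E g(Z_0))/K$, where $g$ is $e_n$ or $\ell(h',\cdot)$ with $h'\in\HH_n$. Then $\FF\subset\mathcal{L}$, $|\FF|\le m^k$, and
\[ \Delta_n\le\max_{h'\in\HH_n}|R(h')-\widehat R_n(h')|+\frac1n\sum_{i=1}^ne_n(Z_i)+\E e_n(Z_0)\le\frac{2K}n\big(W_\FF(0,n)+1\big). \]
By (\ref{finite}), $\Delta_n\le2^{k+1}Kt_1/n$ with probability at least $1-1/(2m)$. Since $t_1$ is at most a constant times $(r+\sqrt n\log n)\log m$, this proves (\ref{dev}). \qed

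\subsection{Proof of Theorem \ref{thm1}}
Let $a=1/(\mu+2)$ and $\beta=a(1-2/\alpha)>0$. By (\ref{n1}), $\log(1/\eta)\le q:=\lceil n^\beta/c_1+|c_2|\rceil$. Take
\[ m=3^q\ge1/\eta,\qquad k=1,\qquad r=1+\lfloor10L_2q^\mu\rfloor. \]
These integers do not depend on $\eta$. Assumption \textbf{(A3)} with exponent $q$ gives $\epsilon(r)\le L_1(L_2q^\mu/r)^q\le L_110^{-q}$. Hence $m^2n^3\epsilon(r)\le L_1n^3(9/10)^q\to0$, and (\ref{cond}) holds for large $n$.
Let $\varepsilon_1(n)$ be twice the threshold in (\ref{dev}). As $\beta(\mu+1)-1\le-a$ and $\beta-1/2\le-2a/\alpha$,
\[ \varepsilon_1(n)=\mathcal{O}\big(n^{\beta(\mu+1)-1}+n^{\beta-1/2}\log n\big)=o(n^{-a/\alpha}). \]
Proposition \ref{prop} and (\ref{erm}) give (i) and (ii). \qed

\subsection{Proof of Theorem \ref{thm2}}
Let $b=(\gamma-3)/5$ and take
\[ m=\lceil n^b\rceil\ge1/\eta,\qquad k=\lceil D/b\rceil,\qquad r=\lceil\sqrt n\,\rceil. \]
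Then $m^k\ge n^D$ and $m^2(n/r)^3\epsilon(r)=\mathcal{O}(n^{2b-(\gamma-3)/2})\to0$, so (\ref{cond}) holds for large $n$.
Since $k$ is a constant, twice the threshold in (\ref{dev}) is at most $C'(\log n)^2/\sqrt n$, which is $o(n^{-1/\alpha})$.
Proposition \ref{prop} and (\ref{erm}) give (i) and (ii). \qed

\end{document}
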